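# EVOLUTIONARY SELECTION BEYOND FACES

Claude

*Autonomous unpublished manuscript*

Ritzberger and Weibull (1995) characterized the faces of the mixed-strategy space that are asymptotically stable under sign-preserving selection. We obtain a characterization for arbitrary closed sets in arbitrary finite games. It holds for each of two classes of selection dynamics that are defined by ordinal conditions and allow time-varying rates, the larger of which contains all sign-preserving dynamics. A closed set is asymptotically stable throughout the class if and only if it is spanned by a set of pure profiles that is closed under a finitely computable extension of the better-reply correspondence. Such sets need not be faces, but the minimal ones are. For the original, time-independent class we show that, in a game without ties, the span of a sink equilibrium is stable throughout the class only if it is a face.

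KEYWORDS: Better replies, evolution, preference graph, robust stability.

## 1. INTRODUCTION

AN EVOLUTIONARY PREDICTION is most useful when it does not depend on details of the selection process, since these are seldom known. Ritzberger and Weibull (1995, Theorem 1), henceforth RW, found a family of such predictions. A face of the mixed-strategy space is asymptotically stable in any given sign-preserving selection (SPS) dynamics exactly when its pure strategies are closed under better replies. This criterion is finite, and it uses only the players' rankings of pure strategies. RW asked which sets other than faces are robustly stable, and whether their approach extends to more sets and more dynamics.

Later work shows that other sets matter. Balkenborg and Schlag (2007) relate asymptotically stable sets of rest points to strict equilibrium sets. Papadimitriou and Piliouras (2019) proposed the sink components of the preference graph, or *sink equilibria*, as a description of long-run play. Every attractor of the replicator dynamics contains a sink equilibrium, and in zero-sum games the sink equilibrium spans the attractor (Biggar and Shames (2023, 2024)).

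For faces, RW's criterion has been carried over to regularized learning (Boone and Mertikopoulos (2023), Abbadi, Laraki, and Mertikopoulos (2026)). For unions of faces, however, closure under better replies is not sufficient (Biggar and Papadimitriou (2025), Abbadi et al. (2026)). The last two papers give sufficient conditions that depend on payoff magnitudes, pseudoconvexity and resilience to aggregate deviations. Biggar and Papadimitriou (2026) prove that a sink equilibrium which is a simple cycle spans a replicator attractor. Beyond faces and sets of rest points, these results leave a gap between necessary and sufficient conditions.

The present paper closes this gap for predictions that are robust in an ordinal sense. We study two classes of dynamics, in both of which rates may fluctuate over time. In the *one-sided* class the only requirement is, roughly, that a strategy declines if it is worse than all other strategies in use against every profile in use. This class contains every SPS dynamics. The smaller, *two-sided* class contains all monotonic dynamics, and all dynamics in which individuals imitate better replies at rates that vary between positive bounds.

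Our main result identifies, for either class and every finite game, all closed sets that are asymptotically stable throughout the class. They are the spans of the sets of pure profiles that are closed under an *extended better-reply correspondence*. No genericity is assumed. For faces the condition reduces to that of RW. It also admits sets that are not faces, but each such set contains an RW face and hence an essential component of Nash equilibria. RW motivated their attention to faces by ruling out relatively interior sets. For the present classes we find that this restriction loses no minimal prediction at all.

The necessity part of the main result uses time-varying dynamics. For the time-independent SPS dynamics of a fixed game it therefore gives, in general, only a sufficient condition. A second theorem shows that the condition is also necessary there for sink equilibria of games without ties.

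Several tools are borrowed. Our elementary links are an ordinal counterpart of the edges in the invasion graphs of Hofbauer and Schreiber (2022), whose sign criterion for permanence assumes an acyclic graph. Here cycles are treated exactly, by a recursive rule. The use of chains follows Conley (1978) and Benaïm, Hofbauer, and Sorin (2005), and first-exit arguments are standard in persistence theory (Butler, Freedman, and Waltman (1986)). Rates varying between positive bounds are familiar from reaction networks (Craciun, Nazarov, and Pantea (2013)).

Section 2 sets out the model and Section 3 constructs the correspondence. Section 4 relates it to trajectories, and Section 5 contains the two theorems. Examples and open questions follow in Sections 6 and 7. The longer proofs are in the Appendix.

## 2. NOTATION AND DEFINITIONS

### 2.1. *The Game*

Consider a game with players $i=1,\dots,n$, finite strategy sets $S_i$, and payoffs $u_i$ on the set $S=\times_iS_i$ of *profiles*. Let $\Delta$ be the set of mixed-strategy combinations, or *states*, with $S$ identified with its vertices. Write $U_i$ for expected payoffs and
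$$g_i^k(\sigma)=U_i(\sigma_{-i},k)-U_i(\sigma).$$

Let $P$ be the collection of nonempty product subsets of $S$. The support of a state belongs to $P$. The *span* of $H\subset S$ is $\Delta(H)=\{\sigma:\operatorname{supp}\sigma\subset H\}$, which is a *face* if $H\in P$. The *hull* of a family of product sets is the smallest product set containing them all. Inclusions are weak.

The *preference graph* has an arc from $s$ to $(s_{-i},k)$ whenever $k\ne s_i$ and $u_i(s_{-i},k)\ge u_i(s)$. A *sink equilibrium* is a strongly connected component that no arc leaves. The game has *no ties* if the inequality is strict on every arc. Throughout, a *cycle* is a closed walk, with repetitions allowed.

For $X\in P$ and $h,k\in S_i$, say that $k$ *dominates* $h$ *on* $X$ if $u_i(s_{-i},k)>u_i(s_{-i},h)$ for all $s_{-i}\in X_{-i}$. The better replies to $X$ are
$$\gamma_i(X)=\{k\in S_i:\text{some }h\in X_i\text{ does not dominate }k\text{ on }X\},\qquad \gamma(X)=\times_i\gamma_i(X).$$
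We write $\gamma(s)$ for $\gamma(\{s\})$. A product set $X$ is closed under better replies in the sense of RW exactly when $\gamma(X)=X$.

The theory comes in two cases, which differ only in the next two definitions. Statements and proofs apply to both unless we say otherwise.

*Two-sided case.* A *split* of $X$ for player $i$ is a partition of $X_i$ into nonempty sets $G$ and $B$ such that each member of $G$ dominates each member of $B$ on $X$. The set $\lambda_i(X)$ consists of the strategies that fail to dominate at least one member of $X_i$ on $X$.

*One-sided case.* A split is as above, except that $B$ must be a singleton, and $\lambda_i(X)=S_i$.

Put $\lambda(X)=\times_i\lambda_i(X)$. Both $\gamma(X)$ and $\lambda(X)$ contain $X$ and increase with $X$. Call $X$ *irreducible* if it has no split. Singletons are irreducible.

A split $(G,B)$ of $X$ induces a split of every product set $Z\subset X$ for which $Z_i$ meets both parts. Hence, for irreducible $Z\subset X$,
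$$\text{either } Z_i\subset B,\quad\text{or } Z_i\subset G\text{ and }\gamma_i(Z)\cap B=\varnothing. \tag{1}$$

### 2.2. *Dynamics*

A *growth vector* at $\sigma$ is a vector $\varphi=(\varphi_i^k)$ with $\sum_k\sigma_i^k\varphi_i^k=0$ for each $i$. A *selection dynamics* is a correspondence $F$ with compact graph that assigns to each state a nonempty convex set of growth vectors. A *solution* is a locally absolutely continuous curve in $\Delta$ satisfying, almost everywhere,
$$\dot\sigma_i^k(t)=\varphi_i^k(t)\,\sigma_i^k(t),\qquad \varphi(t)\in F(\sigma(t)).$$
Supports are constant along solutions. Every solution extends to all of $\mathbb R$, and the set $\Omega$ of solutions on $\mathbb R$ is a compact metric space under locally uniform convergence (Aubin and Cellina (1984, Chapter 2)).

DEFINITION: A selection dynamics $F$ is *ordinal* if the following hold for each player $i$ and each state $\sigma$, where $X=\operatorname{supp}\sigma$.

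- (D1) If $k\notin\gamma_i(X)$, then $\varphi_i^k<0$ whenever $\varphi\in F(\rho)$, $\rho_i^k>0$, and $\rho$ is sufficiently near $\sigma$.
- (D2) If $k\notin\lambda_i(X)$, the same holds with $\varphi_i^k>0$.
- (D3) If $(G,B)$ is a split of $X$ for $i$, then $\sum_{k\in B}\sigma_i^k\varphi_i^k<0$ for all $\varphi\in F(\sigma)$.

In the one-sided case (D2) is vacuous.

An SPS dynamics in the sense of RW is a single-valued Lipschitz dynamics $f$ such that $f_i^k<0\Leftrightarrow g_i^k<0$ for strategies in use. It is one-sided ordinal, because the strategies in (D1) and (D3) that must decline earn less than average.

Call $f$ *strictly* SPS if $f_i^k$ and $g_i^k$ have the same sign for strategies in use. Such a dynamics is two-sided ordinal, since in any split either all of $G$ is above average or all of $B$ is below. So is every monotonic dynamics, that is, every Lipschitz $f$ whose growth rates are ordered like payoffs.

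The conditions depend only on the preference graph and are preserved by taking the convex hull of finitely many dynamics. They therefore cover arbitrary switching among finitely many of these dynamics, even if these belong to different games with the same graph.

One family has a special role. For an arc $a$ from $s$ to $(s_{-i},k)$, let $v_a(\sigma)$ be the growth vector with entry $\sigma_{-i}(s_{-i})\sigma_i^{s_i}$ at $k$, entry $-\sigma_{-i}(s_{-i})\sigma_i^k$ at $s_i$, and zeros elsewhere. It describes individuals who take part in the match $s$, observe a user of $k$, and copy her. For $c\ge1$, *better-reply imitation* is the dynamics
$$I_c(\sigma)=\Big\{\sum_a r_av_a(\sigma):\ 1/c\le r_a\le c\text{ for all }a\Big\}.$$
Setting each $r_a$ equal to the payoff gain along $a$ gives the replicator dynamics $g$, much as with the proportional imitation of Schlag (1998). Tied arcs can be given rate 1, since they then cancel in pairs.

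DEFINITION: A closed set $A\subset\Delta$ is *invariant* if every solution meeting $A$ lies in $A$. An invariant set is *Lyapunov stable* if solutions starting sufficiently near it stay in any prescribed neighborhood of it. It is *asymptotically stable* if, in addition, all solutions starting in some neighborhood converge to it.

As in RW, stability includes invariance.

Finally, call a pair $(\sigma,\varphi)$ of a state with support $X$ and a growth vector *admissible* if $\varphi_i^k<0$ for $k\notin\gamma_i(X)$, $\varphi_i^k>0$ for $k\notin\lambda_i(X)$, and the inequalities in (D3) hold. The pair $(\sigma,g(\sigma))$ is always admissible. Given a set $\mathcal G$ of pairs, a $\mathcal G$*-path* is a curve with $\dot\sigma_i^k=\varphi_i^k\sigma_i^k$ almost everywhere and $(\sigma(t),\varphi(t))\in\mathcal G$.

LEMMA 1: (a) *Every compact set of admissible pairs lies in the graph of an ordinal dynamics.*

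(b) *In the two-sided case each $I_c$ is ordinal, and the dynamics in* (a) *can be taken to be some $I_c$.*

PROOF: See Appendix.

## 3. THE EXTENDED BETTER-REPLY CORRESPONDENCE

Ordinal selection can keep all strategies of an irreducible set in use indefinitely. It can also move between irreducible sets, as better replies enter and other strategies leave. By going around a cycle of such moves repeatedly, it can finally bring all strategies of the cycle into use together. The next definition records these possibilities.

DEFINITION: The *link* relation $\Rightarrow$ is the smallest relation on irreducible sets with the following properties.

- (L1) If $Z'\subset\gamma(Z)$ and $Z\subset\lambda(Z')$, then $Z\Rightarrow Z'$.
- (L2) If $Z_1\Rightarrow\cdots\Rightarrow Z_m\Rightarrow Z_1$ is a cycle with irreducible hull $W$, then $Z_1\Rightarrow W$ and $W\Rightarrow Z_1$.

Write $Z\preceq Z'$ if a walk of links runs from $Z$ to $Z'$. The *extended better-reply correspondence* is
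$$\gamma^*(s)=\bigcup_{Z:\ \{s\}\preceq Z}\gamma(Z).$$
A set $H\subset S$ is *closed under* $\gamma^*$ if $\gamma^*(s)\subset H$ for all $s\in H$.

Links of type (L1) are called *elementary*. They include all loops $Z\Rightarrow Z$ and all arcs of the preference graph. In any other link, one set contains the other. To compute $\gamma^*$, list the elementary links and apply (L2) until no new link appears.

LEMMA 2: (a) *The hull of every cycle of links is irreducible.*

(b) *Let $Y\in P$ and restrict the preference graph to $Y$. If $W$ is the hull of a source component, then $Y\subset\gamma(W)$. If $W$ is the hull of a sink component, then $Y\subset\lambda(W)$. In both cases $W$ is irreducible and $\{s\}\Rightarrow W$ for each $s$ in the component.*

(c) *If $H$ is closed under $\gamma^*$, $Z\subset H$ is irreducible, and $Z\preceq Z'$, then $\gamma(Z')\subset H$.*

(d) *A product set $X$ is closed under $\gamma^*$ if and only if $\gamma(X)=X$.*

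PROOF: (a) Suppose $(G,B)$ splits the hull for player $i$. By (1), the $i$th factor of each member of the cycle lies in $G$ or in $B$. Let $Z\Rightarrow Z'$ belong to the cycle, with $Z_i\subset G$. Then $Z_i'\subset G$: by (1) if the link is elementary, and otherwise because the two sets are nested. So all these factors lie in the same part, contrary to the definition of the hull.

(b) Let $s$ belong to a source component and $k\in Y_i\setminus W_i$. There is no arc from $(s_{-i},k)$ to $s$, so $k$ is better than $s_i$ against $s_{-i}$, and $k\in\gamma_i(W)$. For a sink component $k$ is worse, so $k\in\lambda_i(W)$. The last assertion follows from (a) and (L2), applied to a cycle through the whole component.

(c) Part (b) with $Y=Z$ gives $s\in Z$ with $\{s\}\Rightarrow W\Rightarrow Z$. Hence $\gamma(Z')\subset\gamma^*(s)\subset H$.

(d) If $X$ is closed under $\gamma^*$, then $\gamma_i(X)=\bigcup_{s\in X}\gamma_i(s)\subset X_i$. Conversely, let $\gamma(X)=X$. The relation "if $Z\subset X$ then $Z'\subset X$" satisfies (L1) and (L2), so it contains every link. Thus $\gamma^*(s)\subset\gamma(X)=X$ for $s\in X$. *Q.E.D.*

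PROPOSITION 1: *Every nonempty set closed under $\gamma^*$ contains a product set $W$ with $\gamma(W)=W$.*

PROOF: By Lemma 2(c), no link leaves the collection of irreducible subsets of the given set. Choose a strongly connected class in this collection that no link leaves. By (L2) its hull $W$ belongs to the class, so $W\Rightarrow Z$ implies $Z\subset W$.

Suppose $k\in\gamma_i(W)\setminus W_i$, and let $X$ be $W$ with $k$ added to $W_i$. If $X$ is irreducible, then $W\Rightarrow X$, which is impossible. Otherwise, by (1), the split of $X$ is for player $i$ and has $G=\{k\}$. Then $i$ plays $k$ throughout any sink component of the preference graph on $X$. The hull $Z$ of such a component satisfies $Z\subset\gamma(W)$ and, by Lemma 2(b), $W\subset\lambda(Z)$. So $W\Rightarrow Z$ with $Z\not\subset W$, again a contradiction. *Q.E.D.*

## 4. LINKS AND TRAJECTORIES

We show that all transitions in an ordinal dynamics follow links, and that every link is followed in some ordinal dynamics.

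Fix an ordinal dynamics. Let $\theta$ be the shift by one unit of time, a homeomorphism of $\Omega$, and let $\alpha(x)$ and $\omega(x)$ be limit sets under $\theta$. An $\varepsilon$*-chain* is a sequence $x_0,\dots,x_m$ with $m\ge1$ and $d(\theta x_j,x_{j+1})<\varepsilon$. A point $x$ *leads to* $y$ *in* $K$ if, for every $\varepsilon>0$, an $\varepsilon$-chain in $K$ runs from $x$ to $y$. For sets, the phrase refers to some of their points.

A nonempty compact set $L=\theta L$ is *chain transitive* if each of its points leads to each in $L$. Limit sets are chain transitive, and so are Hausdorff limits of chain transitive sets (Hirsch, Smith, and Zhao (2001, Section 2)). For $K\subset\Omega$, let $[K]$ be the hull of the supports of its members.

LEMMA 3: (a) *If $L$ is chain transitive, then $[L]$ is irreducible.*

(b) *Let $x_1,x_2,\dots\in\Omega$ all have support $X$. If $\alpha(x_\nu)\to M$ in the Hausdorff metric, then $X\subset\gamma([M])$. If $\omega(x_\nu)\to M$, then $X\subset\lambda([M])$.*

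PROOF: (a) Suppose $(G,B)$ splits $[L]$, and let $p(x)$ be the share of $G$ in $x(0)$. On $L$, (D3) gives $p(\theta x)>p(x)$ if $0<p(x)<1$, while the values 0 and 1 are preserved. For $b\in(0,1)$, the compact set $L\cap\{p\ge b\}$ is thus mapped into $\{p>b\}$. Sufficiently fine chains in $L$ that start in this set lie in $\{p>b\}$ after their first step. So the set is empty or $p>b$ on all of $L$. As $b$ is arbitrary, $p\equiv0$ or $p\equiv1$ on $L$, contrary to the definition of $[L]$.

(b) Suppose $k\in X_i\setminus\gamma_i([M])$. The states visited by members of $M$ form a compact set. By (D1), it has an open neighborhood $O$ in which the share of $k$ strictly falls whenever it is positive. For large $\nu$, all members of $\alpha(x_\nu)$ stay in $O$, and $x_\nu(t)\in O$ for all sufficiently negative $t$. The share of $k$ in $x_\nu(t)$ therefore has a positive limit as $t\to-\infty$. It is then positive and constant along members of $\alpha(x_\nu)$, which is impossible in $O$. The second assertion follows in the same way from (D2), with time reversed. *Q.E.D.*

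PROPOSITION 2: *Let $K=\theta K\subset\Omega$ be compact, and let $L,L'\subset K$ be chain transitive. If $L$ leads to $L'$ in $K$, then a walk of links runs from $[L]$ to $[L']$ through subsets of $[K]$.*

PROOF: See Appendix.

For the converse we must keep track of how rare the rare strategies are. Let $Z\subset V$ be product sets. A state with support $V$ *sits at* $Z$ if, for each $i$, the members of $Z_i$ have equal shares and all other shares are smaller. The *depth* of $k\in V_i\setminus Z_i$ is then $\ln(\sigma_i^h/\sigma_i^k)$, where $h\in Z_i$. If $Z=V$, the state is the barycenter of $\Delta(V)$ and there are no depths.

PROPOSITION 3: *Let $Z\Rightarrow Z'$, and let $V$ be the hull of $Z$ and $Z'$. For all $R>1$ and $\eta\in(0,1)$ there are a compact set $\mathcal G$ of admissible pairs and constants $T,N_0\ge 1$ with the following property. For every $N\ge N_0$, each state with support $V$ that sits at $Z$ with depths in $[N/R,RN]$ is carried by a $\mathcal G$-path, in time at most $TN$, to a state that sits at $Z'$ with depths within $\eta N$ of $N$.*

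PROOF: See Appendix.

The set $\mathcal G$ does not depend on $N$, so a single dynamics follows the link from states arbitrarily close to $\Delta(Z)$.

## 5. SET-WISE STABILITY

THEOREM 1: *In any finite game, and in both the one-sided and the two-sided case, the following are equivalent for a nonempty closed set $A\subset\Delta$:*

(a) *$A$ is asymptotically stable in every ordinal dynamics.*

(b) *$A$ is Lyapunov stable in every ordinal dynamics.*

(c) *$A=\Delta(H)$ for a set $H\subset S$ that is closed under $\gamma^*$.*

*In the two-sided case these are also equivalent to:*

(d) *$A$ is Lyapunov stable under better-reply imitation $I_c$ for every $c\ge1$.*

PROOF: Clearly (a) implies (b), and (b) implies (d) by Lemma 1(b).

Assume (c) and fix an ordinal dynamics. The set $A$ is invariant, since supports are constant. Suppose it is not asymptotically stable. Then for every small $\delta>0$ there is a solution $x_\delta$ outside $A$ that stays within $\delta$ of $A$ for all $t\le0$. To see this, distinguish two cases.

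- If Lyapunov stability fails, take solutions starting ever closer to $A$ that first reach distance $\delta$ at time 0. Their starting times tend to $-\infty$, by invariance and compactness. Let $x_\delta$ be a limit of these solutions.
- If only attraction fails, some solution stays within $\delta$ of $A$ for $t\ge0$ without converging to $A$. Let $x_\delta$ be a limit of its translates that lies outside $A$.

Along a sequence $\delta\to0$, the $x_\delta$ have a common support $Y\not\subset H$, and $\alpha(x_\delta)$ converges to a chain transitive set $M$ of solutions in $A$. By Lemma 3(b), $Y\subset\gamma([M])$.

Take $x\in M$ whose support $Z$ is minimal among the supports in $M$. Then $Z\subset H$, and all members of $\omega(x)\subset M$ have support $Z$. So $Z$ is irreducible, and Proposition 2 with $K=M$ gives $Z\preceq[M]$. Lemma 2(c) now yields $Y\subset\gamma([M])\subset H$, a contradiction. This proves (a).

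Now assume (b) or (d). By Lemma 1, for every compact set $\mathcal G$ of admissible pairs, all $\mathcal G$-paths are solutions of one dynamics in which $A$ is Lyapunov stable. In the paths below, strategies outside the support are assigned the growth rates $g_i^k(\sigma)$. We derive (c) in four steps.

*Step 1: $A$ is a union of faces.* Let $\sigma\in A$ have support $X$. Consider the directions tangent to $\Delta(X)$ in which the share of $B$ falls for every split $(G,B)$ of $X$. They form an open cone, which contains the replicator velocity $v$ at $\sigma$. Fix a small $\delta>0$. For $\sigma'$ with support $X$ and close enough to $\sigma$, the segments from $\sigma$ and from $\sigma'$ to $\sigma+\delta v$ have directions in this cone. They are thus $\mathcal G$-paths for a compact admissible $\mathcal G$, and invariance gives $\sigma'\in A$. So $A$ meets the relative interior of $\Delta(X)$ in a nonempty open and closed set. Hence $\Delta(X)\subset A$.

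*Step 2: If $Z$ is irreducible and $\Delta(Z)\subset A$, then $\Delta(\gamma(Z))\subset A$.* For $t\le0$, give weight 1 to the members of $Z_i$ and weight $e^t$ to those of $\gamma_i(Z)\setminus Z_i$, and normalize. By (1), any split of $\gamma(Z)$ has $Z_i\subset B$, so the share of $G$ has a positive derivative. As $t\to-\infty$, the state tends to the barycenter of $\Delta(Z)$. The vanishing strategies lie in $\gamma(Z)$ and have limiting growth rate 1. The pairs along the path and their limit therefore form a compact admissible set. By Lyapunov stability the path lies in $A$, and Step 1 applies.

*Step 3: If $\Delta(Z)\subset A$ and $Z\Rightarrow Z'$, then $\Delta(Z')\subset A$.* Let $N\to\infty$ in Proposition 3. The initial states tend to the barycenter of $\Delta(Z)$, and the final states tend to that of $\Delta(Z')$. By Lyapunov stability the latter belongs to $A$, and Step 1 applies.

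*Step 4.* Put $H=A\cap S$. By Steps 2 and 3, $H$ is closed under $\gamma^*$, and by Step 1, $A\subset\Delta(H)$. For a product set $Y\subset H$, Lemma 2(b) gives $s\in Y$ and $W$ with $\{s\}\Rightarrow W$ and $Y\subset\gamma(W)$. Steps 3 and 2 give $\Delta(Y)\subset A$. Hence $A=\Delta(H)$. *Q.E.D.*

By Lemma 2(d), condition (c) for a face is RW's condition. The following corollary therefore contains the stability half of their theorem.

COROLLARY 1: *If $H$ is closed under the one-sided $\gamma^*$, then $\Delta(H)$ is asymptotically stable in every SPS dynamics. If $H$ is closed under the two-sided $\gamma^*$, then $\Delta(H)$ is asymptotically stable in every monotonic and every strictly SPS dynamics.*

RW (Proposition 4(b)) prove that a face closed under better replies contains an essential component of Nash equilibria, and so a strategically stable set as defined by Kohlberg and Mertens (1986). Together with Proposition 1 and Lemma 2(d), this gives:

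COROLLARY 2: *The minimal nonempty closed sets that are asymptotically stable in every ordinal dynamics are exactly the minimal faces closed under better replies. Every set satisfying the conditions of Theorem 1 contains an essential component of Nash equilibria and a strategically stable set.*

A sink equilibrium is traversed by a cycle, so it is closed under $\gamma^*$ only if it equals its hull. In this case, absent ties, the necessity of (c) requires neither time-varying rates nor any enlargement of RW's class.

THEOREM 2: *Suppose the game has no ties. If $\Delta(H)$ is Lyapunov stable in every SPS dynamics of the game, then $H$ contains the hull of every cycle of the preference graph in $H$. In particular, a sink equilibrium spans a set that is asymptotically stable in every SPS dynamics if and only if it is a product set.*

PROOF: See Appendix.

## 6. EXAMPLES

EXAMPLE 1: Suppose there are no ties and each $u_i$ depends only on $s_1,\dots,s_i$. In a product set other than a singleton, the first player with several strategies has a worst one. So only singletons are irreducible, and $H$ is closed under $\gamma^*$ exactly when $\gamma(s)\subset H$ for all $s\in H$. By Corollary 1, this condition makes $\Delta(H)$ asymptotically stable in every SPS dynamics.

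If the condition fails at $s$, take any SPS dynamics and a state near $s$ with support $\gamma(s)$. Each $s_i$ with share less than one is below average there, so the solution converges to $s$ in backward time, and $\Delta(H)$ is unstable. In these games RW's equivalence thus extends to all spans, for each SPS dynamics separately.

For instance, in the game

| | $L$ | $R$ |
|---|---|---|
| $T$ | 1, 0 | 1, 2 |
| $B$ | 0, 1 | 0, 0 |

the set $H=\{BL,TL,TR\}$ spans two edges, whose union is asymptotically stable in every ordinal dynamics. This set is not resilient to aggregate deviations in the sense of Abbadi et al. (2026): at $TL$, the gains from the two unilateral deviations toward $BR$ sum to $-1+2>0$.

EXAMPLE 2: Irreducible sets other than singletons cannot be ignored. Players 1 and 2 choose $a$ or $b$, and each earns 1 if they match and 0 otherwise. Player 3 earns 0 from $c$. From $d$ she earns $x>0$ against $(a,a)$ and $-1$ otherwise. Let
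$$Z=\{a,b\}^2\times\{c\},\qquad H=Z\cup\{(a,a,d)\}.$$
The preference graph is acyclic on $H$, and $\gamma(s)\subset H$ for each $s\in H$. But $Z$ is irreducible, $\{(a,b,c)\}\Rightarrow Z$, and $\gamma(Z)=S$. So $H$ is not closed under $\gamma^*$.

For $x>3$ the replicator dynamics itself leaves $\Delta(H)$ near the barycenter of $\Delta(Z)$, by the mechanism in the counterexample of Abbadi et al. (2026). For every $x>0$, Theorem 1 shows that $\Delta(H)$ is unstable under some $I_c$.

EXAMPLE 3: Take Shapley's (1964) $3\times3$ game, in a version without ties whose sink equilibrium is a cycle of six profiles. The six edges form an attractor of the replicator dynamics (Biggar and Papadimitriou (2026)). The hull of the cycle is $S$, so by Theorem 2 the same set is not even Lyapunov stable in some other SPS dynamics of the same game. Beyond faces, therefore, stability in one SPS dynamics does not imply stability in all.

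## 7. DIRECTIONS FOR FURTHER RESEARCH

We have not characterized all closed sets that are stable in the time-independent SPS dynamics of a fixed game. The answer presumably depends on payoff magnitudes. Nor do we know whether single-valued Lipschitz ordinal dynamics suffice for the necessity part of Theorem 1. Finally, the construction of $\gamma^*$ may examine exponentially many product sets. Can closure under $\gamma^*$ be decided in polynomial time?

## APPENDIX

PROOF OF LEMMA 1: A dynamics whose graph consists of admissible pairs is ordinal, since by compactness the strict inequalities at $\sigma$ persist nearby.

(a) Given $\mathcal G$, let $F(\sigma)$ be the convex hull of $g(\sigma)$ and $\{\varphi:(\sigma,\varphi)\in\mathcal G\}$. Its graph is compact and consists of admissible pairs.

(b) Let $\sigma$ have support $X$, and write $e^k$ for unit vectors. Up to positive factors, the nonzero $v_a(\sigma)$ for player $i$ are:

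- $e^k$ for $k\in\gamma_i(X)\setminus X_i$;
- $-e^k$ for $k\in\lambda_i(X)\setminus X_i$;
- $e^k/\sigma_i^k-e^h/\sigma_i^h$ for distinct $h,k\in X_i$ such that $h$ does not dominate $k$ on $X$.

Each satisfies the admissibility inequalities weakly, and each inequality is strict for one of them. So combinations with all $r_a>0$ are admissible, and $I_c$ is ordinal.

Conversely, let $(\sigma,\varphi)$ be admissible. The entries of $\varphi$ outside $X$ are matched by nonnegative multiples of vectors of the first two kinds. By Farkas' lemma, its entries on $X_i$ are a nonnegative combination of vectors of the third kind provided that
$$\sum_{k\in X_i} p^k\sigma_i^k\varphi_i^k\ge0$$
for every $p$ with $p^k\ge p^h$ whenever $h$ does not dominate $k$. Such a $p$ is a constant plus a nonnegative combination of indicators of its proper upper level sets. Each of these sets is the part $G$ of a split, so the inequality holds.

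The admissible vectors form an open subset of the space of growth vectors at $\sigma$. Hence the $v_a(\sigma)$ span that space, and $\varphi$ is interior to the cone they generate. So $\varphi$ is a combination with all $r_a>0$. Choose a basis among the $v_a(\sigma)$. It remains a basis at nearby states, since the dimension is constant. Thus all nearby pairs are represented with nearby coefficients. By compactness, one $c$ serves all of $\mathcal G$. *Q.E.D.*

PROOF OF PROPOSITION 2: We use induction on the number of supports that occur in $K$. With one support, $[L]=[L']$. Otherwise let $X$ be a maximal support, and let $K'$ consist of the members of $K$ with support other than $X$. This set is nonempty, compact, and $\theta$-invariant, and the induction hypothesis applies to it.

Let $K_\delta$ be the set of points of $K$ within $\delta$ of $K'$. Replacing the points of an $\varepsilon$-chain in $K_\delta$ by nearest points of $K'$ gives an $\varepsilon'$-chain in $K'$, where $\varepsilon'\to0$ as $\varepsilon,\delta\to0$. We call this *projection*.

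CLAIM: *Let $x\in K'$ and $\delta_0>0$. If, for every $\varepsilon$, an $\varepsilon$-chain in $K$ runs from $x$ to a point outside $K_{\delta_0}$, then $x$ leads in $K'$ to a chain transitive $M\subset K'$ with $[M]\subset X\subset\gamma([M])$. If such chains instead run from outside $K_{\delta_0}$ to $x$, then a chain transitive $M'\subset K'$ with $[M']\subset X\subset\lambda([M'])$ leads to $x$ in $K'$.*

To prove the claim, fix $\delta\in(0,\delta_0)$. Prolong each chain to the left by the backward orbit of $x$, and let $y_\varepsilon$ be its first point outside $K_\delta$. Along a sequence $\varepsilon\to0$, we have $y_\varepsilon\to y\notin K'$, so $y$ has support $X$. For each $j\ge1$, the $j$th predecessor of $y_\varepsilon$ converges to $\theta^{-j}y$, which therefore lies in $K_\delta$. Since $\theta^{-j}y\notin K'$, this predecessor eventually comes after $x$ in the chain. So $x$ leads in $K_\delta$ to each $\theta^{-j}y$, and hence to each point of $\alpha(y)\subset K_\delta$.

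Now let $\delta\to0$ along a sequence for which the sets $\alpha(y)$ converge to some $M$. Then $M\subset K'$ is chain transitive and $[M]\subset X$. Lemma 3(b) gives $X\subset\gamma([M])$, and projection shows that $x$ leads to $M$ in $K'$. The second assertion is proved in the same way, using the last point outside $K_\delta$, its successors, and $\omega$-limit sets.

*Case 1: $L,L'\subset K'$.* If $L$ leads to $L'$ in $K'$, use the induction hypothesis. Otherwise fix $x\in L$ and $x'\in L'$. By projection, there is $\delta_0>0$ such that all sufficiently fine chains in $K$ from $x$ to $x'$ leave $K_{\delta_0}$. The claim supplies $M$ for $x$ and $M'$ for $x'$. Since $[M']\subset\gamma([M])$ and $[M]\subset\lambda([M'])$, we have $[M]\Rightarrow[M']$. The induction hypothesis supplies walks from $[L]$ to $[M]$ and from $[M']$ to $[L']$.

*Case 2: Each of $L,L'$ lies in $K'$ or is disjoint from it, and at least one is disjoint.* A set disjoint from $K'$ has hull $X$, which is then irreducible. If both are disjoint, there is nothing to prove. If only $L'$ is, the claim and the induction hypothesis give a walk from $[L]$ to some $[M]$ with $[M]\Rightarrow X$. If only $L$ is, they give $X\Rightarrow[M']$ and a walk from $[M']$ to $[L']$.

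*Case 3: $L$ or $L'$ meets both $K'$ and its complement.* Say $L$ does, and put $J=L\cap K'$. The claim and Case 1 apply with $(L,J)$ in place of $(K,K')$. So the hulls of any two chain transitive subsets of $J$ are joined by a walk within $[L]$. There are finitely many such hulls, and hence one cycle within $[L]$ passes through all of them. Let $W\subset[L]$ be the hull of this cycle.

For $z\in J$, Lemma 3(b) applied to the constant sequence shows that the support of $z$ lies in $\gamma(W)\cap\lambda(W)$. So does $X$, by the claim applied within $L$ to chains from $J$ to a fixed point of $L\setminus J$ and back. Thus
$$W\subset[L]\subset\gamma(W)\cap\lambda(W),$$
and (L1) gives $W\Rightarrow[L]\Rightarrow W$. By (L2), $[L]$ is then joined in both directions, within $[L]$, to the hull of any chain transitive subset of $J$. We may therefore replace $L$ by such a subset. Treating $L'$ likewise reduces the problem to Cases 1 and 2. *Q.E.D.*

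PROOF OF PROPOSITION 3: It suffices to show that the links with the stated property satisfy (L1) and (L2). Strategies outside the support of a path are again assigned the rates $g_i^k(\sigma)$.

*Elementary links.* Write the initial depths as $a^kN$, with $a^k\in[1/R,R]$. For $0\le t\le N$, give weight 1 to the members of $Z_i$ and weight $e^{-a^k(N-t)}$ to $k\in Z_i'\setminus Z_i$. For $N\le t\le2N$, give weight 1 to the members of $Z_i'$ and weight $e^{-(t-N)}$ to those of $Z_i\setminus Z_i'$. After normalization this path ends at a state that sits at $Z'$ with all depths $N$.

In each phase let $\tau=|N-t|$ range over $[0,\infty]$, and let the $a^k$ range over $[1/R,R]$. This gives a compact set of pairs that does not depend on $N$. We check that they are admissible.

For finite $\tau$ the support is $V$. If $(G,B)$ splits $V$ for player $i$, then (1) and $Z'\subset\gamma(Z)$ force $B=Z_i$ and $G=Z_i'$. The share of $B$ then has a negative derivative in both phases.

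For $\tau=\infty$ the support is $Z$ or $Z'$, which has no split. In the first phase the vanished strategies lie in $\gamma(Z)$ and have rates $a^k>0$. In the second they lie in $\lambda(Z')$ and have rate $-1$. So all pairs are admissible.

Now let $Z_1\Rightarrow\cdots\Rightarrow Z_m\Rightarrow Z_{m+1}=Z_1$ be a cycle with hull $W$ whose links have the property. We may assume $R\ge3$ and $\eta\le1/(4R)$.

*One link inside $W$.* Let $V^j$ be the hull of $Z_j$ and $Z_{j+1}$. Take $\mathcal G$ and $T$ for this link with parameters $2R$ and $\eta/m$. Let $\sigma$ have support $W$ and sit at $Z_j$ with depths in $[N/(2R),2RN]$. Let $\rho(t)$ be the $\mathcal G$-path, with growth vector $\varphi(t)$, that starts from $\sigma$ conditioned on $V^j$. For $k\in W_i\setminus V^j_i$ define
$$w_i^k(0)=\sigma_i^k/\sigma_i(V^j_i),\qquad \dot w_i^k=\varepsilon g_i^k(\rho(t))\,w_i^k,$$
set the other entries of $w$ to zero, and put
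$$\sigma_i(t)=\frac{\rho_i(t)+w_i(t)}{1+\sum_kw_i^k(t)}.$$
Here $\varepsilon>0$ is fixed so that $\varepsilon T\max|g|\le\eta/(2m)$.

Each $\ln w_i^k$ changes by at most $\eta N/(2m)$, so $w_i^k\le e^{-N/(4R)}$ throughout. At both ends of the path, the largest share in $\rho_i$ lies in $[1/|S_i|,1]$. Hence, for large $N$, the final state sits at $Z_{j+1}$. Strategies in $V^j_i$ but outside $Z_{j+1}$ have depths within $\eta N/m$ of $N$. The depths of those in $W_i\setminus V^j_i$ have changed by at most $\eta N/m$.

The growth rates of $\sigma(t)$ are $\varphi_i^k$ on $V^j_i$ and $\varepsilon g_i^k(\rho)$ on $W_i\setminus V^j_i$, up to a term of order $\sum_kw_i^k$. Let $\mathcal G'$ be the closure of the set of all pairs that arise, over all large $N$ and all initial states. It is compact, and its members are of two kinds.

- A limit of pairs with $N$ bounded has support $W$, because initial depths, rates, and durations are bounded. It is admissible, since $W$ has no split and the rates outside $W$ are given by $g$.
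- A limit with $N\to\infty$ is a member of $\mathcal G$ with state in $\Delta(V^j)$, except that each rate outside $V^j$ is replaced by a positive multiple of $g_i^k$. This too is admissible.

*A lap.* Follow the $m$ links in turn with the same $N$, starting from a state with support $W$ that sits at $Z_1$ with depths in $[N/R,RN]$. Between links all depths stay in $[N/(2R),2RN]$, so each link can be followed. Every strategy of $W$ outside $Z_1$ belongs to a last $Z_j$. In the $j$th link its depth is set to within $\eta N/m$ of $N$, and each later link changes it by at most $\eta N/m$.

So the lap ends at a state that sits at $Z_1$ with all depths within $\eta N$ of $N$. It uses one compact admissible set and takes time at most $T'N$, for a constant $T'$ and all $N$ beyond some $N_0$. Since $R\ge3$ and $\eta\le1/4$, it can be followed by a lap with parameter $2N$, or with parameter $N/2$ if $N/2\ge N_0$.

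*The link $Z_1\Rightarrow W$.* Run laps with parameters $N,N/2,N/4,\dots$, the last of which lies in $[N_0,2N_0)$. This takes time at most $2T'N$. The final state lies in a compact subset of the relative interior of $\Delta(W)$ that does not depend on $N$. From there, move along a segment to the barycenter in unit time. Since $W$ has no split, these segments add only a compact set of admissible pairs.

*The link $W\Rightarrow Z_1$.* Write $N=2^qN'$ with $N'\in[N_0,2N_0)$ and $q\ge0$ an integer. Move along a segment from the barycenter to the state that sits at $Z_1$ with all depths $N'$. Then run laps with parameters $N',2N',\dots,N$. The same bounds apply. *Q.E.D.*

PROOF OF THEOREM 2: The second assertion follows from the first and RW's theorem. For the first, let $s^0\to s^1\to\cdots\to s^m=s^0$ be a nontrivial cycle with hull $W$, and let $E$ be the union of the edges of $\Delta$ that it traverses. Since there are no ties, at least two players move, so no state in $E$ has support $W$.

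We need a strictly SPS dynamics with a solution of support $W$ that converges to $E$ in backward time. If the cycle lies in $H$ and $W\not\subset H$, this contradicts Lyapunov stability of $\Delta(H)$. Negating the payoffs reverses all arcs, and $f$ is strictly SPS for one game exactly when $-f$ is for the other. It therefore suffices to construct, for an arbitrary cycle, a solution of support $W$ that converges to $E$ in *forward* time.

*Controls.* For weights $a=(a_i^k)\ge0$, put
$$f_i^k(\sigma,a)=a_i^k\big[(g_i^k)^+D_i^--(g_i^k)^-D_i^+\big],\qquad D_i^\pm=\sum_la_i^l\sigma_i^l(g_i^l)^\pm .$$
This is a growth vector. For positive weights it has the sign of $g$ on the support. If the only nonzero weights belong to one below-average and one above-average strategy of the same player, it moves mass from the first to the second and changes nothing else. Call this a *transfer*.

At a profile $s$, call $s_i$ the *incumbent* and the other strategies *alternatives*. An alternative is *good* or *bad* according as it earns more or less than $s_i$ against $s_{-i}$. Since there are no ties, there is $C\ge1$ such that the following holds near every profile. Good alternatives are above average and bad ones below. The incumbent is above average if the total share of bad alternatives is positive and at least $C$ times that of good ones. It is below average if the same holds with good and bad exchanged.

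*The path.* Extend the indices periodically, and choose small numbers $\eta_\nu\downarrow0$. On the edge from $s^\nu$ to $s^{\nu+1}$, let $p_\nu$ and $q_\nu$ be the states with weight $\eta_\nu$ and $1-\eta_\nu$ on $s^{\nu+1}$. With $a\equiv1$, a solution runs from $p_\nu$ to $q_\nu$ in finite time. So there are $\delta_\nu\in(0,\eta_\nu)$ and $C_\nu\ge1$ such that any solution starting within $\delta_\nu$ of $p_\nu$ stays within $\eta_\nu$ of this one during that time, with no share growing by a factor greater than $C_\nu$. Call such a piece *crossing* $\nu$.

Between crossings $\nu-1$ and $\nu$ we insert *turn* $\nu$ near $s^\nu$. Let $h$ be the strategy just abandoned, by player $i$ say, and $k$ the strategy to be adopted next, by player $j$. At $s^\nu$, $h$ is bad and $k$ is good. Given a target $\xi_\nu>0$, make the following transfers.

1. From $h$ to $i$'s incumbent, until the share of $h$ is at most the larger of $\xi_\nu$ and $C$ times the share of $i$'s good alternatives.
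2. If the share of $h$ still exceeds $\xi_\nu$, from $h$ to $i$'s most common good alternative, until it equals $\xi_\nu$.
3. From each bad alternative of $j$ to $k$, the fraction $C/(C+1)$ of its share.
4. From $j$'s incumbent to $k$, until $k$ has share $\eta_\nu$.

By the choice of $C$, each transfer goes from below average to above average. No alternative other than $k$ grows by a factor greater than $1+C|S_i|$. Suppose $\xi_\nu$ and the initial shares of the alternatives other than $h$ are small enough relative to $\delta_\nu$. Then the turn ends within $\delta_\nu/2$ of $p_\nu$, and it stays within $O(\eta_{\nu-1})$ of $s^\nu$.

Approximate the piecewise constant weights in $L^1$ by bounded, smooth, positive weights that equal 1 near both ends. By continuous dependence, we can arrange that each share differs from its value above by a factor of at most 2, that the turn remains within $O(\eta_{\nu-1})$ of $s^\nu$, and that it ends within $\delta_\nu$ of $p_\nu$.

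The smallness requirement can be met at every turn. For $\nu\ge m$, each alternative in $W$ was abandoned in one of the last $m$ crossings. Unless it is $h$, its share was reduced to at most $2\xi_\mu$ in the ensuing turn $\mu$. Since then it has grown by at most a factor that depends only on the constants already fixed. So it suffices to take each $\xi_\mu$ small enough for the next $m$ turns. For the first $m$ turns, start with support $W$ sufficiently near $p_0$. The result is a $C^1$ path with support $W$ that converges to $E$.

*The path is injective.* Let $\tau_\nu$ be the start of turn $\nu$, and $t_\nu$ the end of its second transfer. On $[t_\nu,t_{\nu+1}]$ the share of $h$ is at most a known multiple of $\xi_\nu$. Choose $\xi_\nu$ so small that this bound is below every positive share that has occurred up to time $\tau_\nu$. Then no state visited during $[t_\nu,t_{\nu+1}]$ was visited by time $\tau_\nu$.

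On $[\tau_\nu,t_{\nu+1}]$ the path is close to the edge from $s^\nu$ to $s^{\nu+1}$. There $k$ is above average while its share is at most $2/3$, and $s_j^\nu$ is below average while the share of $k$ is at least $1/3$. So the share of $k$ rises strictly to $1/2$ and then stays above $1/2$, and from that moment the share of $s_j^\nu$ falls strictly. The same holds on $[0,t_1]$. Hence the path is injective, and its velocity never vanishes.

*The dynamics.* Along the path, $\ln a$ is now a function of the state. Set it equal to 0 on $E\setminus S$. The path together with $E\setminus S$ is closed in $\Delta\setminus S$, and $\ln a$ is locally Lipschitz on this set. Indeed, near a point of the path the set is an embedded $C^1$ arc. Near a point of $E\setminus S$ the function vanishes, because the turns accumulate only at profiles.

Extend $\ln a$ to a locally Lipschitz function on $\Delta\setminus S$, by local Lipschitz extensions and a partition of unity, and put $\hat f(\sigma)=f(\sigma,a(\sigma))$. Let $(\psi_l)$ be a locally finite Lipschitz partition of unity on $\Delta\setminus S$ with compact supports. Choose $c_l>0$ so that the Lipschitz norms of the functions $c_l\psi_l\hat f$ are summable. Then $\sum_lc_l\psi_l\hat f$, extended by zero on $S$, is Lipschitz on $\Delta$ and strictly SPS. Off $S$ it is a positive multiple of $\hat f$, so the path is one of its forward orbits. *Q.E.D.*

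## REFERENCES

ABBADI, O., R. LARAKI, AND P. MERTIKOPOULOS (2026): "What Preferences Can—and Cannot—Predict in Multi-Agent Online Learning," arXiv:2608.13810.

AUBIN, J.-P., AND A. CELLINA (1984): *Differential Inclusions*. Berlin: Springer-Verlag.

BALKENBORG, D., AND K. H. SCHLAG (2007): "On the Evolutionary Selection of Sets of Nash Equilibria," *Journal of Economic Theory*, 133, 295–315.

BENAÏM, M., J. HOFBAUER, AND S. SORIN (2005): "Stochastic Approximations and Differential Inclusions," *SIAM Journal on Control and Optimization*, 44, 328–348.

BIGGAR, O., AND C. PAPADIMITRIOU (2025): "Sink Equilibria and the Attractors of Learning in Games," arXiv:2502.07975.

——— (2026): "Computing Stable Limit Cycles of Learning in Games," arXiv:2602.11315.

BIGGAR, O., AND I. SHAMES (2023): "The Replicator Dynamic, Chain Components and the Response Graph," arXiv:2209.15230.

——— (2024): "The Attractor of the Replicator Dynamic in Zero-Sum Games," arXiv:2302.00253.

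BOONE, V., AND P. MERTIKOPOULOS (2023): "The Equivalence of Dynamic and Strategic Stability under Regularized Learning in Games," *Advances in Neural Information Processing Systems*, 36.

BUTLER, G., H. I. FREEDMAN, AND P. WALTMAN (1986): "Uniformly Persistent Systems," *Proceedings of the American Mathematical Society*, 96, 425–430.

CONLEY, C. (1978): *Isolated Invariant Sets and the Morse Index*. Providence: American Mathematical Society.

CRACIUN, G., F. NAZAROV, AND C. PANTEA (2013): "Persistence and Permanence of Mass-Action and Power-Law Dynamical Systems," *SIAM Journal on Applied Mathematics*, 73, 305–329.

HIRSCH, M. W., H. L. SMITH, AND X.-Q. ZHAO (2001): "Chain Transitivity, Attractivity, and Strong Repellors for Semidynamical Systems," *Journal of Dynamics and Differential Equations*, 13, 107–131.

HOFBAUER, J., AND S. J. SCHREIBER (2022): "Permanence via Invasion Graphs: Incorporating Community Assembly into Modern Coexistence Theory," arXiv:2204.03773.

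KOHLBERG, E., AND J.-F. MERTENS (1986): "On the Strategic Stability of Equilibria," *Econometrica*, 54, 1003–1037.

PAPADIMITRIOU, C., AND G. PILIOURAS (2019): "Game Dynamics as the Meaning of a Game," *ACM SIGecom Exchanges*, 16, 53–63.

RITZBERGER, K., AND J. W. WEIBULL (1995): "Evolutionary Selection in Normal-Form Games," *Econometrica*, 63, 1371–1399.

SCHLAG, K. H. (1998): "Why Imitate, and If So, How?" *Journal of Economic Theory*, 78, 130–156.

SHAPLEY, L. S. (1964): "Some Topics in Two-Person Games," in *Advances in Game Theory*, ed. by M. Dresher, L. S. Shapley, and A. W. Tucker. Princeton: Princeton University Press.
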